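# A First-Order Barrier for Shift-Invariant Polyhedral Model Predictive Control in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the cost of keeping a linear model predictive controller feasible at every instant, rather than only at sampling times. It considers formulations with $M$ linear inequalities whose feasible plans can be advanced in time by an affine flow. If the plant has a safe state from which the input must jump to or from a bound at a prescribed time, every such formulation misses the largest safe set by a distance of order at least $1/M$, whatever its prediction model and number of variables. The affine flow is shown to exist automatically for any transcription that remains feasible under all polytopic constraints, on any number of copies of the plant. Forward Euler on a graded grid attains the rate $1/M$ for every stabilizable plant with the origin strictly inside its constraint polytopes. For a braking problem, the optimal constant among such transcriptions is computed and compared with the quadratically smaller loss of sampled-data control.

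## I. Introduction

Model Predictive Control (MPC) enforces constraints by solving an Optimal Control Problem (OCP) online. Its guarantees rest on recursive feasibility, which is normally proved by shifting the previous plan forward by one step.

Nicotra, Liao-McPherson and Kolmanovsky [1] proposed to run a discretized OCP as a continuous-time feedback, with one controller state for each primal variable and each multiplier. Their tracking bounds require the OCP to have a solution at all times, and they add a reference governor to enlarge the set of admissible initial conditions. This raises the question of how large that set can be for a controller of a given size.

The discrete-time shift does not settle the matter. In the double integrator example of [1], the step is $0.1$, the position limit is $20.5$, and the input may be as low as $-10$. The state $(20.5,\,0.5)$ is feasible: the inputs $-10$, then $0$ nine times, then $2.5$ twice, reach the target $(20,0)$. Yet every continuous-time trajectory from this state leaves the constraints at once. (The constraint qualification assumed in [1] fails there.) Since the overshoot is quadratic in the step, one might expect a quadratically small correction to restore feasibility. This paper shows that, in general, it cannot be restored by a shift argument at so low a price.

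Earlier work provides sufficient conditions. Gautam and Nicotra [2] prove local stability when a discretized OCP is sampled faster than its own step. Blanchini, Miani and Pellegrino [3] use convexity to turn an Euler-discretized problem into a continuous-time controller for any step size. Linear shifts of finitely parametrized plans underlie the basis function approach of [4] and the discrete-time lifted invariant sets of [5]. None of these gives a lower bound on the size of the problem.

The lower bound below resembles the order barrier for positivity-preserving integrators [6], but it assumes no particular form of discretization. Its closest relatives concern phase-type distributions, which are the normalized impulse responses of stable positive systems. Aldous and Shepp [7] bound their variance, O'Cinneide [8] bounds their order through invariant polytopes, and the steepest increase theorem [9] bounds their relative growth rate by $M/t$. These statements leave room for a transition of duration $T/M$ at time $T$. The main technical step here is that the duration must be of order at least $T/\sqrt M$.

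Section II defines the problem and Section III proves the lower bound. Section IV derives the shift from recursive feasibility, and Section V gives the matching construction. Section VI treats specific plants.

## II. Problem Statement

Consider the system
$$\dot\xi=A\xi+B\nu,\qquad \xi\in\mathcal X\subset\mathbb R^n,\quad \nu\in\mathcal U\subset\mathbb R^m, \tag{1}$$
where $\mathcal X$ and $\mathcal U$ are compact polytopes. A trajectory with measurable input is *admissible* if it satisfies (1) on $[0,\infty)$. The *viability kernel* $\mathcal C$ is the set of initial states of admissible trajectories. A set is *controlled invariant* if each of its points starts an admissible trajectory that stays in the set. Distances use the maximum norm.

The cost function plays no role, so a *formulation* is identified with its nonempty set of feasible plans
$$\mathcal P=\{z \mid Gz=g,\ Hz\le h\}, \tag{2}$$
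where $H$ has $M\ge1$ rows. The numbers of variables and of equalities are unrestricted. Two affine maps $x_0:\mathcal P\to\mathcal X$ and $u_0:\mathcal P\to\mathcal U$ give the current state and the applied input. The set of feasible states is $\mathcal S=x_0(\mathcal P)$, and
$$\operatorname{gap}(\mathcal S)=\sup_{\xi\in\mathcal C}\operatorname{dist}(\xi,\mathcal S).$$

**Assumption 1 (affine shift).** There is an affine vector field whose flow leaves $\mathcal P$ forward invariant and satisfies $\dot x_0=Ax_0+Bu_0$ on $\mathcal P$. □

This is the continuous-time form of the usual feasibility proof. It makes $Ax_0+Bu_0$ tangent to $\mathcal S$ for every feasible plan. By Nagumo's theorem [10], any Lipschitz feedback that returns the first input of a feasible plan then keeps the state in $\mathcal S$.

**Problem 1.** Determine how fast $\operatorname{gap}(\mathcal S)$ can decrease with $M$ under Assumption 1. □

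**Remark 1.** An auxiliary reference can be included in $z$ and held constant by the shift, provided the constraints are jointly polyhedral. Then $\mathcal S$ is the union of the feasible sets over all references, which is the region made available by the governor in [1]. □

## III. Lower Bound

This section first converts the shift into a positive system, and then limits how quickly such a system can switch. A function has a *positive realization of size $M$* if it equals $q^Te^{Lt}s$, where $q,s\in\mathbb R^M$ are nonnegative and $L$ has nonnegative off-diagonal entries. The first step is a form of the classical invariance condition for polyhedra [10].

**Proposition 1.** Under Assumption 1, let $z(t)\in\mathcal P$ follow the shift, and let $\sigma$ be affine and nonnegative on $\mathcal P$. Then $\sigma(z(t))$ has a positive realization of size at most $M+1$. □

*Proof.* Discard the inequalities that are nowhere active on $\mathcal P$, which does not change $\mathcal P$. Let $s_i(z)$ be the remaining slacks and put $s_0=1$. The derivative of $s_i$ along the shift is affine in $z$. By invariance, it is nonnegative on the nonempty face $\{s_i=0\}$. The affine Farkas lemma gives $\dot s_i=\sum_jL_{ij}s_j$ on $\mathcal P$, with $L_{ij}\ge0$ for $j\ne i$. It also gives $\sigma=q^Ts$ with $q\ge0$. ∎

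For $T>0$ and $f\ge0$, define
$$J_T(f)=\min\left\{\int_0^T(T-t)f(t)\,dt,\ \int_T^{3T}(t-T)f(t)\,dt\right\}.$$
This quantity is small when $f$ nearly vanishes on one side of $T$.

**Proposition 2.** There is an absolute constant $C$ with the following property. Let $f$ have a positive realization of size at most $M$, and let $f\le1$ on $[0,\infty)$. For any $T>0$ and $\delta=T/(100\sqrt M)$,
$$\int_{T-\delta}^{T+\delta}f(t)\,dt\le C\left(\sqrt{J_T(f)}+Te^{-2M}\right). \tag{3}$$
□

*Proof.* See Appendix. ∎

The next assumption concerns only the plant and its constraints. It says that, near some safe state, an input slack must be almost zero on one side of a time $T$, but not on a neighborhood of $T$. Section VI verifies it for three classes of problems.

**Assumption 2 (forced switch).** There are $\xi^\circ\in\mathcal C$, an affine map $\sigma:\mathcal U\to[0,1]$, and constants $T,c_1,c_2>0$ such that every admissible trajectory with $\varepsilon:=\|\xi(0)-\xi^\circ\|\le1$ satisfies
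$$J_T(f)\le c_2\varepsilon,\qquad \int_{T-\delta}^{T+\delta}f(t)\,dt\ge c_1\delta-c_2\sqrt\varepsilon\quad\forall\delta\in(0,T], \tag{4}$$
where $f(t)=\sigma(\nu(t))$. □

**Theorem 1.** Under Assumption 2, there is $c>0$, depending only on the plant and its constraints, such that every formulation satisfying Assumption 1 has
$$\operatorname{gap}(\mathcal S)\ge\operatorname{dist}(\xi^\circ,\mathcal S)\ge c/M.$$
□

*Proof.* Choose an integer $M_0\ge1$ such that $Ce^{-2j}\le c_1/(200\sqrt j)$ for all $j\ge M_0$, and put $\delta=T/(100\sqrt{M+M_0})$. Take $z\in\mathcal P$ with $\varepsilon=\|x_0(z)-\xi^\circ\|\le1$. The shift produces an admissible trajectory from $x_0(z)$. By Proposition 1, its function $f$ has a positive realization of size at most $M+M_0$. Combining (3) and (4) gives
$$c_1\delta-c_2\sqrt\varepsilon\le C\sqrt{c_2\varepsilon}+c_1\delta/2.$$
Thus $\varepsilon$ is at least a fixed multiple of $\delta^2$, and hence of $1/M$. Taking $c\le1$ covers the plans with $\varepsilon>1$. ∎

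The controller of [1] has a state for each inequality. Under the assumptions of Theorem 1, it therefore needs at least $c/\varepsilon$ states to achieve a gap of $\varepsilon$.

## IV. General-Purpose Transcriptions

This section shows that Assumption 1 is automatic for discretization methods whose recursive feasibility does not depend on the shape of the constraints.

A *transcription* of (1) consists of a finite-dimensional vector space $W$ of plans and finitely many linear maps: state nodes $X_i:W\to\mathbb R^n$ and input nodes $U_1,\dots,U_N:W\to\mathbb R^m$. The node $X_1$ is the current state. Prediction equations and terminal equalities are absorbed into $W$. This covers exact discretization, Runge–Kutta and collocation methods on any grid, move blocking, spline control points, and constraint tightening by scaling.

A transcription acts on $d$ copies of the plant, such as the axes of a vehicle, one copy at a time. For polytopes $\mathcal X\subset\mathbb R^{nd}$ and $\mathcal U\subset\mathbb R^{md}$, its feasible set is
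$$\mathcal S(\mathcal X,\mathcal U)=\{X_1z\mid z\in W^d,\ X_iz\in\mathcal X,\ U_jz\in\mathcal U\ \ \forall i,j\}.$$
Call the transcription *universally feasible* if this set is controlled invariant for every $d$ and all polytopes with the origin in their interiors. Nothing is assumed about how the input or the next plan is chosen.

It is convenient to append the zero nodes $X_\emptyset=0$ and $U_\emptyset=0$.

**Proposition 3.** For a universally feasible transcription, there are a linear map $D:W\to W$, a probability vector $\pi$, and Markov generators $L,L'$ with $\emptyset$ absorbing, such that
$$U_jD=\sum_kL_{jk}U_k,\qquad X_iD=\sum_kL'_{ik}X_k,\qquad X_1D=AX_1+B\sum_j\pi_jU_j. \tag{5}$$
□

*Proof.* See Appendix. ∎

Along $\dot z=Dz$, each node is a convex combination of the initial nodes. Assumption 1 therefore holds, with $u_0=\sum_j\pi_jU_jz$, whenever $0\in\mathcal X$ and $0\in\mathcal U$.

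**Corollary 1.** Let Assumption 2 hold, with $0\in\mathcal X$ and $0\in\mathcal U$. Every universally feasible transcription with $N$ input nodes has gap at least $c/N$, however many state nodes it uses. □

*Proof.* The rows of $L$ sum to zero, so $s_j=\sigma(U_jz)$ satisfies $\dot s=Ls$. Hence $f=\pi^Ts$ has a positive realization of size $N+1$, and the proof of Theorem 1 applies. ∎

## V. Matching Formulation

This section attains the rate of Theorem 1. Given steps $\tau_k>0$, consider
$$x_{k+1}=x_k+\tau_k(Ax_k+Bu_k),\quad x_k\in\mathcal X,\quad u_k\in\mathcal U\quad(0\le k<N),\qquad x_N\in\mathcal T. \tag{6}$$
The terminal polytope $\mathcal T\subseteq\mathcal X$ must satisfy $F\mathcal T\subseteq\mathcal U$ and $(I+\beta A_F)\mathcal T\subseteq\mathcal T$ for some gain $F$ and some $\beta>0$, where $A_F=A+BF$. The use of convexity with an Euler model comes from [3], [10]. What is needed here is that the steps may be unequal.

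**Proposition 4.** Formulation (6) satisfies Assumption 1 for any positive steps. If $A_F$ is Hurwitz, the shift is exponentially stable. □

*Proof.* Put $w_k=(x_k,u_k)$ with $u_N=Fx_N$, and define
$$\dot w_k=(w_{k+1}-w_k)/\tau_k\quad(k<N),\qquad \dot x_N=A_Fx_N.$$
On $\mathcal P$, this gives $\dot x_k=Ax_k+Bu_k$ for all $k\le N$. Hence $\dot x_{k+1}-\dot x_k=\tau_k(A\dot x_k+B\dot u_k)$, so the equalities are preserved.

A step along this field of length at most $\min\{\beta,\tau_0,\dots,\tau_{N-1}\}$ preserves the inequalities by convexity. The flow is a limit of such steps, so it leaves $\mathcal P$ invariant. Its matrix is block triangular, with diagonal blocks $-I/\tau_k$ and $A_F$. ∎

**Theorem 2.** Let $(A,B)$ be stabilizable, and let the origin be interior to $\mathcal X$ and $\mathcal U$. There are a stabilizing gain $F$, a terminal polytope $\mathcal T$, and a constant $C'$ such that, for every $\varepsilon\in(0,1)$, some grid with $N\le C'/\varepsilon$ steps gives
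$$(1-\varepsilon)\,\mathcal C\subseteq\mathcal S\subseteq\mathcal C.$$
□

*Proof.* See Appendix. ∎

Formulation (6) has $O(N)$ inequalities. For a problem that meets the hypotheses of both theorems, the answer to Problem 1 is therefore $\Theta(1/M)$, in every state dimension.

## VI. Case Studies

This section exhibits forced switches and then computes the exact constant for a braking problem.

### A. Plants with a Forced Switch

**Proposition 5.** Assumption 2 holds in each of the following cases.

1. *Saturated unstable plants.* The pair $(A,B)$ is stabilizable with one input. The matrix $A$ has no eigenvalue on the imaginary axis and at least two, counted with multiplicity, in the right half-plane. The input set is $[\nu_-,\nu_+]$ with $\nu_-<0<\nu_+$, and $\mathcal X$ contains a sufficiently large ball.
2. *Jerk-limited motion.* The plant is the triple integrator with $|\xi_1|\le1$, $|\xi_2|\le2$, $|\xi_3|\le1$ and $|\nu|\le1$.
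3. *Braking.* The plant is the double integrator with $\mathcal X=[-1,1]^2$ and $\mathcal U=[-1,0]$. □

*Proof.* See Appendix. ∎

The first two cases also satisfy the hypotheses of Theorem 2.

### B. Double Integrator

Let $\dot p=v$ and $\dot v=\nu$, with $\mathcal X=[-\bar p,\bar p]\times[-\bar v,\bar v]$, $\mathcal U=[-a,0]$ and $\bar p\ge\bar v^2/a$. The true stopping distance is $v^2/(2a)$. Define the *braking loss* of a scheme as the infimum of the $\ell\ge0$ for which every $(p,v)\in\mathcal X$ with $v\ge0$ and $p+v^2/(2a)+\ell\le\bar p$ is feasible.

**Theorem 3.** For a universally feasible transcription with $N$ input nodes, every $(p,v)\in\mathcal S(\mathcal X,[-a,0])$ satisfies
$$p+\Big(1+\frac1N\Big)\frac{v^2}{2a}\le\bar p. \tag{7}$$
A state violating (7) is also infeasible for $\mathcal U=[-a,b]$ when $b>0$ is small enough. The least braking loss among these transcriptions is exactly $\bar v^2/(2aN)$, and forward Euler attains it. □

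*Proof.* Take a feasible plan $z$ and put $w(j)=-U_jz/a\in[0,1]$. Let $j_t$ be the Markov chain with generator $L$ and initial law $\pi$ from Proposition 3. The shift gives an admissible trajectory with input $\nu(t)=-a\,\mathbb E\,w(j_t)$. Its velocity is nonincreasing and its position is bounded, so the velocity decreases to zero. With $Y=\int_0^\infty w(j_t)\,dt$, it follows that
$$v=a\,\mathbb EY,\qquad \bar p-p\ge a\,\mathbb E\int_0^\infty t\,w(j_t)\,dt\ge\frac a2\,\mathbb EY^2.$$
The last step uses the elementary inequality
$$\Big(\int_0^\infty \chi(t)\,dt\Big)^2\le2\int_0^\infty t\chi(t)\,dt\qquad(0\le \chi\le1). \tag{8}$$

Now apply the martingale argument of Aldous and Shepp [7]. On reachable states, let $\phi(j)$ be the mean of $Y$ when the chain starts at $j$. The martingale $\int_0^tw(j_s)\,ds+\phi(j_t)$ is square integrable and converges to $Y$. Hence $\mathbb EY^2$ equals $\mathbb E\phi(j_0)^2$ plus the expected sum of the squared jumps of $\phi(j_t)$.

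The function $\phi$ takes at most $N$ positive values, and $\phi(j_t)\to0$. Its running minimum therefore falls from $\phi(j_0)$ to zero in at most $N$ jumps, whose squares sum to at least $\phi(j_0)^2/N$. Thus $\mathbb EY^2\ge(1+1/N)(\mathbb EY)^2$, which proves (7).

The feasible pairs $(b,\xi)$ with $b\ge0$ form a polyhedron, and its closedness gives the second claim. Taking $v=\bar v$ in (7) bounds the loss from below.

For attainment, use (6) with $\tau_k=\tau=\bar v/(aN)$, $F=0$ and terminal condition $v_N=0$. By Proposition 4, this transcription is universally feasible. Write $v=(j+\theta)a\tau$ with an integer $0\le j<N$ and $\theta\in[0,1]$. Braking fully for $j$ steps and partially for one more gives a predicted distance that exceeds $v^2/(2a)$ by
$$a\tau^2(j+2\theta-\theta^2)/2\le\bar v^2/(2aN).$$
∎

Under exact discretization, the same inputs exceed the true stopping distance by only
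$$a\tau^2\theta(1-\theta)/2\le\bar v^2/(8aN^2).$$
With a zero-order hold and $v_N=0$, that scheme is recursively feasible at the sampling times. It also respects the constraints between them, because $p$ and $v$ are monotone. A loss of one percent of the full stopping distance thus takes five sampled-data stages, but one hundred input nodes in any universally feasible continuous-time transcription.

**Remark 2.** For fixed constraints, Assumption 1 cannot be weakened to controlled invariance of $\mathcal S$. The slanted boundary of the Euler polygon above is, up to an affine map, the chain through the points $(j,j^2)$, $0\le j\le N$. Their convex hull is a projection of a polytope with $O(\log N)$ facets [11], so the Euler polygon also has a lift with $O(\log N)$ inequalities. By Theorem 1, for large $N$, no lift this small carries an affine shift. In particular, the lower bound cannot be obtained by counting facets. □

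## VII. Conclusions

For plants with a forced switch, polyhedral MPC with an affine continuous-time shift is at best first-order accurate in the number of inequalities. Higher-order models, auxiliary variables and auxiliary references do not improve this rate. Graded forward Euler attains it under standard stabilizability and interiority conditions. The lower bounds concern exact feasibility with linear constraints, and do not cover soft or conic constraints. The optimal rate for problems without a forced switch is not determined here, nor is the rate for the particular two-sided bounds used in [1].

## Appendix

### Proof of Proposition 2

Rescale time so that $T=1$, and assume $f\not\equiv0$. Throughout, $C$ denotes absolute constants.

**Step 1: a mixture of Poisson sums.** This step is an algebraic version of the known decomposition of a Markov path into its loop erasure and a Poisson collection of loops [12].

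Write $f=q^Te^{Lt}s$, and draw an arc $i\to j$ when $i\ne j$ and $L_{ij}>0$. Delete the indices that lie on no walk from the support of $q$ to the support of $s$. This leaves $f$ unchanged and makes $q^Te^L$ and $e^Ls$ strictly positive. Since $f(t+2)\le1$, all entries of $e^{Lt}$ are bounded. The eigenvalues of $\Lambda=L-I$ therefore have real part at most $-1$.

For a self-avoiding path $\gamma=(i_0,\dots,i_r)$ with $r\ge0$, let $\Lambda_\gamma$ be $\Lambda$ with these indices removed. The cofactor expansion of the inverse shows that $e^{-t}f(t)$ has Laplace transform
$$\sum_\gamma q_{i_0}\Lambda_{i_0i_1}\cdots\Lambda_{i_{r-1}i_r}s_{i_r}R_\gamma(\zeta),\qquad R_\gamma(\zeta)=\frac{\det(\zeta I-\Lambda_\gamma)}{\det(\zeta I-\Lambda)},$$
where an empty determinant is one. All coefficients in this sum are nonnegative.

Entrywise, $e^{\Lambda_\gamma t}$ lies between zero and the corresponding block of $e^{\Lambda t}$. Hence $\Lambda_\gamma$ is Hurwitz, $R_\gamma(0)>0$, and
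$$0\le k_\gamma(t):=\operatorname{tr}e^{\Lambda t}-\operatorname{tr}e^{\Lambda_\gamma t}\le Me^{-t}.$$
The logarithmic derivative of $R_\gamma$ is $-\int_0^\infty e^{-\zeta t}k_\gamma(t)\,dt$. Therefore, for $\zeta\ge0$,
$$\frac{R_\gamma(\zeta)}{R_\gamma(0)}=\exp\Big(-\int_0^\infty(1-e^{-\zeta t})\frac{k_\gamma(t)}t\,dt\Big).$$
This is the Laplace transform of the law $\mu_\gamma$ of the sum of the points of a Poisson process with intensity $k_\gamma(t)/t$. Consequently,
$$\bar\mu(dt):=e^{-t}f(t)\,dt=\sum_\gamma w_\gamma\,\mu_\gamma(dt),\qquad w_\gamma\ge0,\quad\sum_\gamma w_\gamma\le1. \tag{9}$$

**Step 2: two independent copies.** Fix $\gamma$ and let $Y_1,Y_2$ be independent with law $\mu_\gamma$. Pooling their points gives a Poisson process $\{y_i\}$ with intensity at most $2M/t$, and
$$\Sigma:=Y_1+Y_2=\sum_iy_i,\qquad\Delta:=Y_1-Y_2=\sum_i\theta_iy_i.$$
Given the points, the $\theta_i$ are independent fair signs.

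Let $Z$ be the sum of the points not exceeding $t_0=1/(16M)$. Then
$$\mathbb Ee^{Z/t_0}\le\exp\Big(2M\int_0^{t_0}\frac{e^{t/t_0}-1}{t}\,dt\Big)\le e^{4M},$$
so $\Pr(Z\ge1/2)\le e^{-4M}$.

Put $\psi(y)=y+\delta/y$. The claim is that, for any fixed points with $Z<1/2$ and $|\Sigma-2|\le2\delta$,
$$\Pr\nolimits_\theta(|\Delta|\le2\delta)\le C\,\mathbb E_\theta\big[\psi(|\Delta|);\ |\Delta|\ge8\delta\big]. \tag{10}$$
The proof uses the following fact. If $V$ is a constant plus a weighted sum of independent fair signs, and $r^2=\mathbb EV^2$, then $\mathbb EV^4\le3r^4$. The Paley–Zygmund and Chebyshev inequalities then give
$$\Pr(r/2\le|V|\le4r)\ge\tfrac3{16}-\tfrac1{16}=\tfrac18. \tag{11}$$
The points exceeding $t_0$ sum to at least one, so one of two cases occurs.

*Case 1: the points exceeding $2\delta$ sum to at least $1/2$.* Let there be $k$ of them, and put $r^2=\sum_iy_i^2$. Then $r\sqrt k\ge1/2$ and $r\ge\sqrt{t_0}=25\delta$.

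Following Erdős [13], fix the other signs. The patterns of the $k$ remaining signs for which $|\Delta|\le2\delta$ form an antichain. By Sperner's theorem, the left side of (10) is at most
$$\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}\le2r.$$
By (11), the expectation on the right is at least $r/16$.

*Case 2: the points in $(t_0,2\delta]$ sum to at least $1/2$.* Let $S$ be their signed sum and $\rho^2$ its variance, so that $\rho\ge\sqrt{t_0/2}>17\delta$. Condition on the other signs, write $\Delta=b+S$, and put $r^2=b^2+\rho^2$. By (11), the conditional expectation on the right of (10) is at least $\delta/(32r)$.

The nonuniform Berry–Esseen theorem of Bikelis (see [14]) states that a sum $S$ of independent centered variables $S_i$ with total variance $\rho^2$ satisfies
$$|\Pr(S\le y)-\Phi(y/\rho)|\le\frac{C\sum_i\mathbb E|S_i|^3}{(\rho+|y|)^3},$$
where $\Phi$ is the standard normal distribution function. Here $\sum_i\mathbb E|S_i|^3\le2\delta\rho^2$, so the error is at most $C\delta/(\rho+|y|)$. The centered normal density with variance $\rho^2$ is at most $C/(\rho+|y|)$. For $|y+b|\le3\delta$, one has $\rho+|y|\ge r/2$. Thus $\Pr(|b+S|\le2\delta)\le C\delta/r$, and (10) follows.

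Let $I_0=[1-\delta,1+\delta]$. If $Y_1,Y_2\in I_0$, then $|\Sigma-2|\le2\delta$ and $|\Delta|\le2\delta$. Averaging (10) and using the symmetry of $\Delta$ gives
$$\mu_\gamma(I_0)^2\le e^{-4M}+C\,\mathbb E\big[\psi(\Delta);\ \Delta\ge8\delta,\ |\Sigma-2|\le2\delta\big]. \tag{12}$$

**Step 3: summing the mixture.** Define
$$I_j^\pm=\{t\ge0\mid (j-1)\delta\le\pm(t-1)\le(j+2)\delta\},\qquad4\le j\le1+1/\delta.$$
On the event in (12), the index $j=\lfloor\Delta/(2\delta)\rfloor$ lies in this range because $\Delta\le\Sigma$. Moreover, $Y_1\in I_j^+$, $Y_2\in I_j^-$ and $\psi(\Delta)\le3(j\delta+1/j)$. Using independence and taking square roots,
$$\mu_\gamma(I_0)\le e^{-2M}+C\sum_j\sqrt{(j\delta+1/j)\,\mu_\gamma(I_j^+)\,\mu_\gamma(I_j^-)}.$$
Multiply by $w_\gamma$ and sum over $\gamma$. By (9) and the Cauchy–Schwarz inequality, the same bound holds with $\bar\mu$ in place of $\mu_\gamma$.

Let $m_j$ be $\bar\mu(I_j^+)$ or $\bar\mu(I_j^-)$, taken on the side that attains the minimum in $J_1(f)$. The factor from the other side is at most $3\delta$, since $f\le1$. Almost every time belongs to at most three of the intervals, and $j\delta\le\frac43|t-1|$ on $I_j^\pm$. Hence $\sum_jj\delta\,m_j\le4J_1(f)$, and
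$$\sum_j\sqrt{3\delta(j\delta+1/j)\,m_j}\le\Big(3\sum_j(\delta+j^{-2})\Big)^{1/2}\Big(\sum_jj\delta\,m_j\Big)^{1/2}\le4\sqrt{J_1(f)}.$$
Finally, $\int_{I_0}f\le e^2\bar\mu(I_0)$, which proves (3). ∎

### Proof of Proposition 3

Take $d=\dim W$ and fix a basis of $W$. A plan for $d$ copies is then a linear map $\Gamma:W\to W$. States and inputs are linear maps from $W$ to $\mathbb R^n$ and $\mathbb R^m$, and the nodes of $\Gamma$ are $X_i\Gamma$ and $U_j\Gamma$.

Let $\mathcal X_0=\operatorname{conv}\{X_i\}$ and $\mathcal U_0=\operatorname{conv}\{U_j\}$, including the zero nodes. Add a cube of radius $\rho\ge0$ to each set, and let $\mathcal S_\rho$ be the resulting feasible set. The plan $\Gamma=I$ shows that $X_1\in\mathcal S_\rho$. The set $\{(\rho,\xi)\mid\rho\ge0,\ \xi\in\mathcal S_\rho\}$ is a projection of a polyhedron, so it is closed.

For $\rho>0$, universal feasibility gives an admissible trajectory from $X_1$ that stays in $\mathcal S_\rho$. Along a sequence $\rho\to0$, the inputs converge weakly in $L^2[0,1]$ to an input with values in $\mathcal U_0$. The states converge pointwise to its trajectory $\xi(t)$, which lies in $\mathcal S_0$.

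The quotients $(\xi(t)-X_1)/t$ belong to the cone generated by $\mathcal S_0-X_1$. This cone is closed because $\mathcal S_0$ is polyhedral. As $t\to0$, the quotients accumulate at $AX_1+B\nu$ for some $\nu=\sum_j\pi_jU_j\in\mathcal U_0$. Hence there are $\tau>0$ and a plan $\Gamma$ with
$$X_1\Gamma=X_1+\tau(AX_1+B\nu),\qquad X_i\Gamma\in\mathcal X_0,\qquad U_j\Gamma\in\mathcal U_0.$$
The inclusions give stochastic matrices $P,P'$ with $U_j\Gamma=\sum_kP_{jk}U_k$ and $X_i\Gamma=\sum_kP'_{ik}X_k$. Their rows for the zero nodes can be chosen absorbing. Then $D=(\Gamma-I)/\tau$, $L=(P-I)/\tau$ and $L'=(P'-I)/\tau$ satisfy (5). ∎

### Proof of Theorem 2

Choose $F$ with $A_F$ Hurwitz. A quadratic Lyapunov function gives a norm $|\cdot|$ and constants $\lambda,\beta_0>0$, with $\lambda\beta_0<1$, such that
$$|(I+\tau A_F)x|\le(1-\lambda\tau)|x|\qquad(0<\tau\le\beta_0).$$
Choose $r>0$ such that $|x|\le r$ implies $x\in\mathcal X$ and $Fx\in\mathcal U$. Admissible trajectories are uniformly bounded and uniformly Lipschitz. So there is $C_0>0$ such that all of them satisfy
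$$|\xi(t)|\le C_0,\qquad|\xi(t)+\tau(A\xi(t)+B\bar\nu)-\xi(t+\tau)|\le C_0\tau^2, \tag{13}$$
where $\bar\nu\in\mathcal U$ is the mean input on $[t,t+\tau]$.

Put $\beta=\min\{1,\beta_0,\lambda r/(2C_0)\}$. Let $\mathcal T$ be the set of states whose iterates $x$ under $I+\beta A_F$, including the initial one, all satisfy $x\in\mathcal X$ and $Fx\in\mathcal U$. It is invariant and contains the ball of radius $r$. It is a polytope, because all of $\mathcal X$ enters that ball after finitely many iterations [15].

Define the margins and steps by
$$\omega_0=\varepsilon,\qquad\tau_k=\beta\omega_k,\qquad\omega_{k+1}=\min\{1,\omega_k+\tau_k^2\},$$
and let $N$ be the first index with $\omega_N=1$. Before the last step,
$$\frac1{\omega_k}-\frac1{\omega_{k+1}}=\frac{\beta^2}{1+\beta^2\omega_k}\ge\frac{\beta^2}2,$$
so $N\le1+2/(\beta^2\varepsilon)$.

Take any admissible trajectory. Let $t_k=\sum_{i<k}\tau_i$, and let $\bar\nu_k$ be the mean input on $[t_k,t_{k+1}]$. Define
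$$x_k=(1-\omega_k)\xi(t_k)+e_k,\qquad u_k=(1-\omega_k)\bar\nu_k+Fe_k,$$
where $e_0=0$ and $e_{k+1}$ is determined by the Euler equation in (6). By (13) and $0\le\omega_{k+1}-\omega_k\le\tau_k^2$,
$$|e_{k+1}|\le(1-\lambda\tau_k)|e_k|+2C_0\tau_k^2\le(1-\lambda\tau_k)|e_k|+\lambda\tau_kr\omega_k.$$
Induction gives $|e_k|\le r\omega_k$. By convexity, $x_k\in\mathcal X$ and $u_k\in\mathcal U$. Also $x_N=e_N\in\mathcal T$. Thus $(1-\varepsilon)\xi(0)\in\mathcal S$. The inclusion $\mathcal S\subseteq\mathcal C$ follows from Proposition 4. ∎

### Proof of Proposition 5

In cases 1 and 3 it suffices to find a constant $K$ with
$$\int_0^{3T}|t-T|\,\big|f(t)-\mathbf 1_{t<T}\big|\,dt\le K\varepsilon. \tag{14}$$
Indeed, (14) gives $J_T(f)\le K\varepsilon$, and (8) then gives $\int_{T-\delta}^Tf\ge\delta-\sqrt{2K\varepsilon}$.

**Case 1.** Split the plant into its stable and unstable parts. The unstable pair $(A_u,B_u)$ is controllable and has dimension at least two. So there is a vector $q$ with $q^TB_u=0$ and $q^TA_uB_u=1$. Put
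$$\eta(t)=q^Te^{A_u(T-t)}B_u,$$
with $T>0$ small enough that $\eta(t)/(T-t)\ge1/2$ for $0<|t-T|\le2T$. Let $\nu^\circ=\nu_+$ where $\eta>0$, and $\nu^\circ=\nu_-$ elsewhere.

A trajectory with bounded input is bounded exactly when
$$\xi_u(0)=-\int_0^\infty e^{-A_ut}B_u\nu(t)\,dt.$$
Define $\xi^\circ$ by this formula with input $\nu^\circ$, and give it zero stable part. Then $\xi^\circ\in\mathcal C$ once $\mathcal X$ is large enough. Every admissible trajectory satisfies
$$q^Te^{A_uT}\big(\xi_u(0)-\xi_u^\circ\big)=\int_0^\infty|\eta|\,|\nu^\circ-\nu|\,dt.$$
This proves (14) for $f=(\nu-\nu_-)/(\nu_+-\nu_-)$.

**Case 2.** Take $\xi^\circ=(-5/6,\,3/2,\,0)$. The inputs $-1,0,1,\frac12,-\frac12$ on consecutive unit intervals respect all constraints and end at rest at $\xi_1=1/6$. This trajectory $\xi^\circ(t)$ has $\xi_3^\circ(t)=-\min\{t,1\}$ on $[0,2]$, and $\xi_1^\circ(2)=1$.

Set $T=1$ and $f=(1+\nu)/2$. An admissible trajectory satisfies $\xi_3-\xi_3^\circ\ge-\varepsilon+2\int_0^tf$ on $[0,1]$, and $\xi_3\ge\xi_3^\circ$ on $[1,2]$. Therefore
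$$0\ge\xi_1(2)-1\ge-3\varepsilon+\int_0^2(2-t)(\xi_3-\xi_3^\circ)\,dt\ge-\tfrac92\varepsilon+2\int_0^1(1-t)f\,dt.$$
Thus $J_1(f)\le9\varepsilon/4$, and (8) gives $\int_0^1f\le\sqrt{9\varepsilon/2}$. The constraint $\xi_3(1+\delta)\ge-1$ gives $\int_0^{1+\delta}f\ge(\delta-\varepsilon)/2$. Hence $\int_1^{1+\delta}f\ge\delta/2-3\sqrt\varepsilon$, which proves (4).

**Case 3.** Take $\xi^\circ=(1/2,1)$, which lies in $\mathcal C$ by full braking, and set $T=1$ and $f=-\nu$. Along an admissible trajectory, the velocity decreases to zero. So $\int_0^\infty f=\xi_2(0)$ and $\int_0^\infty tf\le1-\xi_1(0)$. It follows that
$$\int_0^\infty|t-1|\,|f-\mathbf 1_{t<1}|\,dt=\int_0^\infty(t-1)f\,dt+\tfrac12\le\tfrac32-\xi_1(0)-\xi_2(0)\le2\varepsilon,$$
which is (14). ∎
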